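# The Exact Price of a Label Budget in Online Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner chooses among $k$ pre-trained classifiers on a stream of $T$ examples, may request $N=\varepsilon T$ labels, and faces a stream that notices which labels it requests. How much do the missing labels cost? We determine the minimax regret, including its leading constant, for every $k$ and every budget. Asymptotically it equals the full-information regret at horizon $T\,V(\varepsilon)$, where $V(\varepsilon)=(1+\sqrt{1-\varepsilon})^2/\varepsilon$ for $\varepsilon\le 3/4$ and $V(\varepsilon)=9-8\varepsilon$ above. An optimal query rule ignores the classifiers' predictions. It uses one sampling rate below the threshold $3/4$ and two rates above it. For large $k$ we also find the sharp constants for the accuracy gap of the selected model and for the regret on oblivious streams.

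## 1 INTRODUCTION

When several trained classifiers compete on a stream, their predictions are cheap and the true labels are expensive. Model Picker (Karimi et al., 2021) exploits this by inspecting the predictions before it queries. It requests a label with a probability that tracks the weighted disagreement among the classifiers. This saves many labels on benign streams, but leaves open what such a rule can gain over blind sampling on the worst stream, once both have the same budget.

The answer depends on what the stream knows. The analysis of Model Picker assumes an *oblivious* stream, fixed in advance. A label request, however, is often a visible act, such as a call to a customer or an audit. An *adaptive* stream may react to past requests. When every label is observed, the two kinds of stream have the same minimax regret. We show that under a budget they do not.

**Contributions.** Let $\gamma_k\sqrt T$ be the leading term of the minimax regret with all labels. We prove that with $N$ labels the minimax regret on adaptive streams is

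$$
(\gamma_k+o(1))\sqrt{T\,V(N/T)},\qquad
V(\varepsilon)=\begin{cases}(1+\sqrt{1-\varepsilon})^2/\varepsilon,&\varepsilon\le 3/4,\\ 9-8\varepsilon,&\varepsilon\ge 3/4.\end{cases}\tag{1}
$$

This holds for each fixed $k\ge2$ as $N\to\infty$, uniformly in $T\ge N$. To our knowledge, only the order $T\sqrt{(\log k)/N}$ was known. Our results have the following consequences.

- The lower bound covers every active query rule, while the matching algorithm samples blindly. Hence no disagreement measure improves the worst-case constant.
- Above the threshold, skipping a label costs as much as adding eight rounds to the full-information game. Sampling at a single rate is then strictly suboptimal.
- For $N=o(T)$, adaptive streams force asymptotically at least twice the regret of oblivious ones. The ratio tends to exactly two as $k$ grows.
- For large $k$, the minimax accuracy gap of the recommended model is asymptotic to $\sqrt{2\log k\,(1/N-1/T)}$.

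## 2 RELATED WORKS

**Active Model Selection.** Karimi et al. (2021) prove regret $2\sqrt{2T\log k}$ with a number of queries that depends on the stream. Castro et al. (2023) show that a similar variance rule preserves the usual bound of exponential weights, including its constant. Liu et al. (2022) add contexts, and Turrin et al. (2026) treat language models. These works aim at savings on favorable data, whereas we fix the budget and compute the worst case.

**Label-Efficient Prediction and Sampling.** Prediction from few labels goes back to Helmbold and Panizza (1997). The closest result to ours is by Cesa-Bianchi et al. (2005), who establish the order $T\sqrt{(\log k)/N}$ with different upper and lower constants. Ben-Eliezer and Yogev (2020) and Alon et al. (2021) bound the error of a sample drawn from a stream that watches the sampler. Filmus et al. (2024) separate adaptive from oblivious adversaries under bandit feedback.

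**Sharp Constants with Full Information.** It is known that $\gamma_2=1/\sqrt{2\pi}$ (Cover, 1965), $\gamma_3=4/(3\sqrt{2\pi})$ (Abbasi-Yadkori et al., 2017), $\gamma_4=\sqrt{\pi/8}$ (Bayraktar et al., 2020), and $\gamma_k\sim\sqrt{(\log k)/2}$ (Cesa-Bianchi et al., 1997). Drenska and Kohn (2020) characterize the limit by a PDE, which Calder and Drenska (2026) solve for five experts.

We take the use of PDE supersolutions as potentials from Rokhlin (2017) and Kobzar et al. (2020). Lemma 1 builds such potentials by the standard methods of Nisio (1976) and Krylov (2000). Our hard stream is similar in spirit to the informed trader of Kyle (1985), whose visible actions look like noise.

## 3 PROBLEM STATEMENT AND BACKGROUND

There are $k\ge2$ classifiers and a set $\mathcal C$ of at least two classes. The learner knows $T$ and $N\le T$. In round $t$ the stream fixes predictions $p_t\in\mathcal C^k$ and a label $c_t$. The learner sees $p_t$, predicts any class $\hat c_t$, and chooses $Q_t\in\{0,1\}$. It sees $c_t$ only if $Q_t=1$. The budget is hard: $\sum_tQ_t\le N$ always. After round $T$ the learner recommends a classifier $\pi$.

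With $\ell_{t,i}=\mathbb 1\{p_{t,i}\ne c_t\}$, the *regret* and the *accuracy gap* are

$$
\mathcal R_T=\sum_t\mathbb 1\{\hat c_t\neq c_t\}-\min_i\sum_t\ell_{t,i},\qquad
\mathcal G_T=\frac1T\Big(\sum_t\ell_{t,\pi}-\min_i\sum_t\ell_{t,i}\Big).
$$

An adaptive stream may use its own randomness and everything that happened before round $t$. It cannot see the learner's current or future coin flips. We write $\mathrm{Reg}(T,N)$ and $\mathrm{Gap}(T,N)$ for the minimax values of $\mathbb E\mathcal R_T$ and $\mathbb E\mathcal G_T$ on adaptive streams, and $\mathrm{Reg}_{\rm obl}(T,N)$ for the minimax regret on oblivious streams. Unless stated otherwise, $o(1)$ refers to $N\to\infty$ with $k$ fixed.

We use the following definition of $\gamma_k$. Let $f(x)=\max_ix_i$, let $G$ be a standard normal variable, and put

$$
(S_hF)(x)=\max_{a\in\{\pm1\}^k}\mathbb E F(x+\sqrt h\,Ga),\qquad
U(s,x)=\sup\,(S_{h_1}\cdots S_{h_J}f)(x).
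$$

The supremum runs over all finite sequences of positive numbers with sum $s$. Set $\gamma_k=U(1,0)/2$. By scaling, $U(s,0)=2\gamma_k\sqrt s$. The case $N=T$ of Theorems 1 and 2 shows that this is the constant of Section 2.

## 4 ALGORITHM AND ANALYSIS

We first describe the learner, then prove the bounds. The supporting lemmas are in Appendix A.

### 4.1 The Algorithm

**Notation.** Let $g_t=\mathbf 1-2\ell_t\in\{\pm1\}^k$ be the vector of gains, and let $X=\sum_tg_t$. A *potential* is a function $\Phi(s,x)$ on $[0,1]\times\mathbb R^k$ with bounded continuous derivatives of orders one to three, whose $x$-gradient $\nabla\Phi$ is a probability vector, and which satisfies

$$
\Phi(0,\cdot)\ge f,\qquad \partial_s\Phi\ge\tfrac12a^\top\nabla^2\Phi\,a\quad\text{for all }a\in\{\pm1\}^k.\tag{2}
$$

By Lemma 1, for every $\delta>0$ there is a potential with $\Phi(1,0)\le2\gamma_k+\delta$. Exponential weights give the explicit potential $\eta^{-1}\log\sum_ie^{\eta x_i}+\eta s/2$. With $\eta=\sqrt{2\log k}$ it has $\Phi(1,0)=\sqrt{2\log k}$, which is optimal as $k\to\infty$.

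**Query Probability.** For $q\in(0,1]$, write $r=\sqrt{1-q}$ and

$$
v(q)=\frac{(1+r)^2}{q}=\frac{1+r}{1-r}.
$$

We will see that a round sampled at rate $q$ counts as $v(q)$ rounds of the full-information game. Direct calculation gives

$$
v'(q)=-\frac1{r(1-r)^2},\qquad v(q)-(9-8q)=\frac{2r(1-2r)^2}{1-r}\ge0 .
$$

Thus $v$ is convex on $(0,3/4]$, with $v(3/4)=3$ and $v'(3/4)=-8$. It follows that $V$ is convex and $V\le v$. In fact $V$ is the convex envelope of $v$, which suggests mixing the rates $1$ and $3/4$ when the budget is large. Note also that $\varepsilon V(\varepsilon)$ extends continuously to $[0,1]$, with values in $[1,4]$.

> **Algorithm 1: Two-Rate Picker**
>
> Set $N'=N-\lceil N^{2/3}\rceil$, $\;q=\min\{N'/T,3/4\}$, $\;T_0=\max\{4N'-3T,0\}$, $\;\sigma^2=T\,V(N'/T)$.
>
> Start from $y=0$ and $s=1$. For $t=1,\dots,T$:
> 1. Follow a classifier drawn from $w_t=\nabla\Phi(s,y/\sigma)$.
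> 2. If $t\le T_0$, query, add $g_t$ to $y$, and decrease $s$ by $1/\sigma^2$.
> 3. If $t>T_0$, draw $Q_t\sim\mathrm{Ber}(q)$, add $\frac{1+r}{q}Q_tg_t$ to $y$, and decrease $s$ by $v(q)/\sigma^2$.
>
> Make no further queries once $N$ labels have been used.

The parameters satisfy $T_0+(T-T_0)q=N'$ and $T_0+(T-T_0)v(q)=\sigma^2$. Step 3 deliberately gives a sampled label more than its unbiased weight $1/q$.

### 4.2 Guarantees for Adaptive Streams

**Theorem 1 (Regret).** *On every adaptive stream, Algorithm 1 satisfies*

$$
\mathbb E\mathcal R_T\le\big(\tfrac12\Phi(1,0)+o(1)\big)\sqrt{T\,V(N/T)}.
$$

*Consequently, $\mathrm{Reg}(T,N)\le(\gamma_k+o(1))\sqrt{T\,V(N/T)}$.*

*Proof.* Without the cap, the number of queries is a sum of independent Bernoulli variables with mean $N'$. By Bernstein's inequality it exceeds $N$ with probability at most $e^{-N^{1/3}/3}$. Removing the cap therefore changes the expected regret by $o(T/\sqrt N)=o(\sigma)$, and we analyze the uncapped algorithm.

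Put $u_t=u'_t=1$ for $t\le T_0$. For $t>T_0$ put

$$
u_t=(1+r)\frac{Q_t}q,\qquad u'_t=\frac{1+r}{r}\Big(1-\frac{Q_t}q\Big).
$$

Let $y_t=\sum_{j\le t}u_jg_j$, which is the learner's state, and let $y'_t=\sum_{j\le t}u'_jg_j$. Since $u_t+ru'_t=1+r$, convexity gives

$$
f(X)\le\frac{f(y_T)+r f(y'_T)}{1+r}.\tag{3}
$$

After round $T_0$, both $u_t$ and $u'_t$ have second moment $v(q)$. Both are bounded in absolute value by $3/q=o(\sigma)$, because $r\ge1/2$. Let $s_t$ be the value of $s$ after round $t$. Lemma 2 gives

$$
\mathbb Ef(y_T)\le\sigma\big(\Phi(1,0)+o(1)\big)+\sum_t\mathbb E[u_t]\;\mathbb E\langle\nabla\Phi(s_{t-1},y_{t-1}/\sigma),g_t\rangle,
$$

and the same inequality holds for $(u',y')$.

Average the two inequalities with the weights in (3). For $t\le T_0$ the two processes coincide, so their linear terms average to $\mathbb E\langle w_t,g_t\rangle$. For $t>T_0$ the same is true, because $\mathbb Eu_t=1+r$ and $\mathbb Eu'_t=0$. Hence

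$$
2\,\mathbb E\mathcal R_T=\mathbb E\Big[f(X)-\sum_t\langle w_t,g_t\rangle\Big]\le\sigma\big(\Phi(1,0)+o(1)\big).
$$

Finally, $\sigma^2\sim T\,V(N/T)$ by uniform continuity of $\varepsilon V(\varepsilon)$. ∎

For (3) to be tight, the stream must make the sampled gains point the same way as the sampling error, while keeping every label unpredictable. It can do so by recycling the randomness of labels that the learner skipped.

**A Hard Stream.** We use two classes, $\pm1$. Divide the rounds into $M=\lfloor T/L\rfloor$ *slots* of $L$ rounds each. A slot has a direction $a\in\{\pm1\}^k$ and a coin $\xi\in\{\pm1\}$. It shows $p_t=a$ and $c_t=\xi$ until the learner queries, in which case we call the slot *opened*. Let $\theta$ be the fraction of the slot played in this way, including the queried round. Thus $\theta=1$ if the slot is not opened or if $L=1$.

The rest of an opened slot, and all unused rounds, are *idle*: every prediction and the label equal $+1$. Idle rounds cannot lower the regret and do not affect the gap, so we omit them from $X$.

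The *view* consists of the learner's private randomness, its observations, and anything we disclose to it. We need one published fact, the mean central limit theorem (Goldstein, 2010):

> **(C)** A sum of $n$ independent fair signs can be coupled with an $\mathcal N(0,n)$ variable so that their expected absolute difference is at most $1$.

Fix $\alpha\ge1$, and put $n=\lceil M^{2/3}\rceil$ and $K=M^{5/6}$. A *phase* uses one direction and fresh randomness. It maintains numbers $Y,P,H$ that are determined by the view, and a hidden variable $Z$ whose law given the view is $\mathcal N(0,H)$. All four start at zero. The phase repeats the following *epoch*.

1. **Split.** Set $b=b(H)=\min\{H/K,(\alpha-1)/2\}$. For large $M$ we have $nb^2\le H$. By (C), there is a joint law of $Z\sim\mathcal N(0,H)$ and independent variables $\xi_1,\dots,\xi_n,Z'$, where the $\xi_i$ are fair signs and $Z'\sim\mathcal N(0,H-nb^2)$, such that $\mathbb E|Z-Z'-b\sum_i\xi_i|\le b$. Draw $(\xi,Z')$ from this law conditionally on $Z$.

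2. **Play.** Play $n$ slots with these coins. Let $O$ be the set of opened slots. Add $\sum_{i\in O}(b+\theta_i)\xi_i$ to $Y$, and add $\sum_{i\in O}(b+\theta_i)^2$ to $P$.

3. **Merge.** Use (C) to couple $\sum_{i\notin O}\xi_i$ with a variable $G'\sim\mathcal N(0,n-|O|)$. Replace $Z$ by $Z'+(b+1)G'$, and change $H$ by
$$
\Delta H=n(2b+1)-|O|(b+1)^2.\tag{4}
$$

The learner's decisions in step 2 depend only on its earlier view and on coins it has already opened. By induction over rounds, the unopened coins and $Z'$ keep their product law given the view. So step 3 restores the stated law of $Z$. Moreover, **every label in a non-idle round is a fair sign given the view**.

The function $v$ arises from (4). If a fraction $q$ of the slots is opened, then $H$ is stationary when $q=(2b+1)/(b+1)^2$. This is equivalent to $2b+1=v(q)$. For $L=1$, the total variance $P+H$ grows by exactly $2b+1$ per round. Letting $b$ depend on $H$ makes the stream adjust to any query rule.

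**Theorem 2 (Optimality).** *We have $\mathrm{Reg}(T,N)\ge(\gamma_k-o(1))\sqrt{T\,V(N/T)}$. This holds with two classes and with streams that observe only the past query indicators.*

*Proof.* By passing to subsequences, assume $N/T\to\varepsilon_\infty$. If $\varepsilon_\infty>0$, take $\varepsilon=\varepsilon_\infty$ and $L=1$. Otherwise fix a small $\varepsilon>0$ and take $L=\lfloor\varepsilon T/N\rfloor$. In both cases $N/M\to\varepsilon$.

Let $q\mapsto\alpha-\beta q$ be the tangent to $V$ at $\varepsilon$. It lies below $v$. Put $\beta'=\beta$ if $L=1$, and $\beta'=\beta+\alpha$ otherwise. Fix $0<s<\alpha-\beta'\varepsilon$ and positive numbers $h_1,\dots,h_J$ with sum $s$. Let $F_j=S_{h_{j+1}}\cdots S_{h_J}f$, so that $F_J=f$.

The stream runs $J$ phases. Let $x_j$ be the cumulative gain vector after phase $j$, divided by $L\sqrt M$. Phase $j$ uses a direction $a_j$ that attains the maximum in $(S_{h_j}F_j)(x_{j-1})$. It stops after the first epoch with $P+H\ge h_jM$. We then disclose all its variables, so the next direction is determined by the view.

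*The phases fit into the horizon.* If necessary, imagine continuing past round $T$ with no more queries. At the end of any epoch, let $t$ be the total number of slots used. At most $N$ of them were opened, and each phase overshoots its target by at most $\alpha n$. Summing Lemma 3(a) over the phases gives

$$
(\alpha-\alpha^5n/K)\,t\le sM+\beta'N+J(\alpha n+\alpha^2K)=(s+\beta'\varepsilon+o(1))M.\tag{5}
$$

Since $s+\beta'\varepsilon<\alpha$, for large $M$ all phases surely end within $M$ slots.

*The regret is large.* By Lemma 4, given the earlier phases, $x_j-x_{j-1}$ equals $a_j$ times a scalar whose law is within $o(1)$ of $\mathcal N(0,h_j)$ in Wasserstein-1 distance. The function $F_j$ is 1-Lipschitz in the maximum norm. Hence $\mathbb EF_j(x_j)\ge\mathbb EF_{j-1}(x_{j-1})-o(1)$, and so $\mathbb Ef(x_J)\ge F_0(0)-o(1)$.

In each non-idle round the learner errs with conditional probability at least $1/2$. Therefore

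$$
\mathbb E\mathcal R_T\ge\tfrac12\mathbb Ef(X)\ge\tfrac12L\sqrt M\,\big(F_0(0)-o(1)\big).
$$

Choose the $h_j$ so that $F_0(0)$ approaches $2\gamma_k\sqrt s$, and let $s\uparrow\alpha-\beta'\varepsilon$. If $\varepsilon_\infty>0$, this limit of $s$ is $V(\varepsilon_\infty)$, and we are done.

If $\varepsilon_\infty=0$, then $L\sqrt M\sim T\sqrt{\varepsilon/N}$, and the leading term of the bound is

$$
\gamma_k\frac T{\sqrt N}\sqrt{\varepsilon V(\varepsilon)-\alpha\varepsilon^2}.
$$

Since $\alpha=O(1/\varepsilon)$, the square root tends to $2$ as $\varepsilon\to0$. This matches $\sqrt{T\,V(N/T)}\sim2T/\sqrt N$. ∎

Theorems 1 and 2 together prove (1).

*Remark.* A learner that samples every round independently at rate $q$ can be forced to regret $(\gamma_k-o(1))\sqrt{T\,v(q)}$, whatever its prediction rule (Appendix B). This exceeds (1) for $3/4<q<1$.

We next turn to the recommended model. Here the stream benefits only from the hidden variance $H$, and the bounds have no threshold.

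**Theorem 3 (Accuracy Gap).** *Suppose $N/T$ stays bounded away from $1$. There are constants $\gamma'_k$, with $\gamma'_k\sim2\gamma_k\sim\sqrt{2\log k}$ as $k\to\infty$, such that*

$$
(\gamma'_k-o(1))\sqrt{\tfrac1N-\tfrac1T}\;\le\;\mathrm{Gap}(T,N)\;\le\;(2\gamma_k+o(1))\sqrt{\tfrac1N-\tfrac1T}.
$$

*Proof. Upper bound.* Sample at rate $q=N'/T$, treating the cap as in Theorem 1. Recommend a maximizer of $\sum_tQ_tg_t/q$. With $W=\sum_t(1-Q_t/q)g_t$,

$$
2T\mathcal G_T=f(X)-X_\pi\le f(W)+f(-W).
$$

Apply Lemma 2 with $u_t=\pm(1-Q_t/q)$. Its linear terms vanish and $\sigma^2=T^2(1/N'-1/T)$. Together with Lemma 1, this gives the claim.

*Lower bound.* By duplicating classifiers, we may replace $k$ by the largest power of two not exceeding it. Choose $\varepsilon$ and $L$ as in Theorem 2. Put $\alpha=2/\varepsilon-1$ and $\beta=1/\varepsilon^2$, and fix $0<s<\alpha-\beta\varepsilon=1/\varepsilon-1$.

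Run $k$ phases whose directions $a_j$ are the rows of a Hadamard matrix. Stop each phase when $H\ge sM/k$, and disclose nothing. Lemma 3(b) and the calculation in (5) show that a constant fraction of the slots remains unused.

Let $Y_j,H_j,Z_j$ be the final values in phase $j$. By Lemma 4, this phase adds $a_j(Y_j+Z_j)$ to $X/L$, up to an expected error $o(\sqrt M)$. The variables $\tilde Z_j=Z_j\sqrt{sM/(kH_j)}$ are i.i.d. $\mathcal N(0,sM/k)$ and independent of the view. Also $\mathbb E|Z_j-\tilde Z_j|=O(n/\sqrt M)$.

Next cancel each $Y_j$ by playing $L\lfloor\min\{|Y_j|,n\}\rfloor$ rounds with $p_t=a_j$ and $c_t=-\operatorname{sign}Y_j$. These rounds are determined by the view, so they reveal nothing. Since $\mathbb EY_j^2\le\alpha^2M$, the expected uncancelled part is at most $1+\alpha^2M/n$. At this point $X/L=\zeta+e$, where $\mathbb E\|e\|_\infty=o(\sqrt M)$ and

$$
\zeta=\sum_ja_j\tilde Z_j\sim\mathcal N(0,sM\,I_k)
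$$

is independent of the view.

Let $d=\lceil\log k\rceil$. Let $A$ contain the index of the largest coordinate of $\zeta$ and those of its $d$ smallest coordinates. Finish with $nL$ rounds in which $c_t=+1$ and exactly the members of $A$ are correct. This reveals only the set $A$.

Ignoring $e$, a recommendation outside $A$ trails the leader in $X/L$ by at least $2n\gg\sqrt M$. Inside $A$, the coordinates of $\zeta$ are exchangeable given the view. So a recommendation there trails by $c_k\sqrt{sM}$ in conditional expectation. Here $c_k$ is the expected difference between the maximum of a standard normal vector and its average over $A$.

By symmetry, and by splitting the coordinates into $d$ groups,

$$
c_k\ge\frac{2d}{d+1}\,\mathbb E\max_{i\le\lfloor k/d\rfloor}G_i\sim2\sqrt{2\log k},
$$

where the $G_i$ are independent standard normals. Thus $\mathbb E\mathcal G_T\ge(c_k/2-o(1))\sqrt{s/M}$. Let $s\uparrow1/\varepsilon-1$, and then let $\varepsilon\to0$ if $N/T\to0$. This proves the bound with $\gamma'_k=c_k/2$. The asymptotics follow from $\gamma'_k\le2\gamma_k\le\sqrt{2\log k}$. ∎

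### 4.3 Guarantees for Oblivious and Stochastic Streams

To measure what the stream gains by seeing the queries, we need the corresponding oblivious value. The arguments here are standard.

**Theorem 4 (Regret).** *There are constants $\gamma''_k\sim\gamma_k$ as $k\to\infty$ such that*

$$
(\gamma''_k-o(1))\,T/\sqrt N\le\mathrm{Reg}_{\rm obl}(T,N)\le(\gamma_k+o(1))\,T/\sqrt N.
$$

*The lower bound holds on i.i.d. streams.*

*Proof. Upper bound.* Sample at rate $q=N'/T$, again treating the cap as in Theorem 1. Use Lemma 2 with $u_t=Q_t/q$ and $\sigma=T/\sqrt{N'}$, and follow the gradient of the potential. Since the stream is fixed, $f(X)=f(\mathbb Ey_T)\le\mathbb Ef(y_T)$, which gives the bound.

*Lower bound.* Fix $\delta\in(0,1)$ and put $\mu^2=2(1-\delta)(\log k)/N$. Draw $i^*$ uniformly. In each round, draw $p_t$ uniformly from $\{\pm1\}^k$ and let $c_t=p_{t,i^*}$ with probability $(1+\mu)/2$.

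Classifier $i^*$ has expected gain $\mu$ per round. If $\rho$ is the posterior of $i^*$ before round $t$, the learner's expected gain is at most

$$
\mu\,\mathbb E|\langle\rho,p_t\rangle|\le\mu\,\mathbb E\|\rho\|_2\le\mu\sqrt{\mathbb E\max_i\rho_i}.
$$

Let $\mathbb P_i$ be the law given $i^*=i$, and let $\mathbb P_0$ be the law with independent fair labels. The likelihood ratio of the view is $\Psi_i=\prod_j(1+\mu c_jp_{j,i})$, where the product runs over earlier queried rounds. Hence

$$
\mathbb E\max_i\rho_i=\frac1k\mathbb E_0\max_i\Psi_i\le k^{-\delta/2}+\max_i\mathbb P_i(\Psi_i>k^{1-\delta/2}).
$$

Under $\mathbb P_i$, the decision to query is independent of the current value of $c_jp_{j,i}$. So $\log\Psi_i$ is a random walk observed after at most $N$ steps. Each step has mean $(1+o(1))\mu^2/2$ and variance $(1+o(1))\mu^2$. Kolmogorov's maximal inequality bounds the last probability by $8/(\delta^2\log k)+o(1)$. We may therefore take

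$$
\gamma''_k=\sqrt{\frac{(1-\delta)\log k}2}\left(1-\sqrt{k^{-\delta/2}+\frac8{\delta^2\log k}}\right),
$$

with $\delta=(\log k)^{-1/3}$ for large $k$. ∎

With $\varepsilon=N/T$, it follows that $\mathrm{Reg}/\mathrm{Reg}_{\rm obl}\ge\sqrt{\varepsilon V(\varepsilon)}-o(1)$ for every $k$. Equality holds in the limit of large $k$. This factor exceeds one for all $\varepsilon<1$, and it equals $1+\sqrt{1-\varepsilon}$ for $\varepsilon\le3/4$.

## 5 NUMERICAL COMPARISON

The table evaluates our formulas in units of the full-information regret $\gamma_k\sqrt T$. It involves no simulation.

| Labeled fraction $\varepsilon$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|---|
| Oblivious, upper bound | 3.16 | 2.00 | 1.41 | 1.15 | 1.05 | 1.01 |
| Adaptive, minimax | 6.16 | 3.73 | 2.41 | 1.73 | 1.34 | 1.04 |
| Adaptive, single-rate lower bound | 6.16 | 3.73 | 2.41 | 1.73 | 1.39 | 1.11 |

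## 6 CONCLUSIONS

We found the exact asymptotic regret of online model selection under a hard label budget, when the stream can see the queries. Blind sampling attains it, so the savings of disagreement-based rules come entirely from favorable streams. For the accuracy gap and for oblivious streams, our constants match only as $k\to\infty$. We leave open their values for fixed $k$, and the case of a budget imposed only in expectation.

## A Proofs and Supplementary Lemmas

### A.1 Lemmas for the Upper Bounds

**Lemma 1.** *We have $\gamma_k\le\sqrt{(\log k)/2}$. For every $\delta>0$ there is a potential with $\Phi(1,0)\le2\gamma_k+\delta$.*

*Proof.* Each $S_h$ is monotone. It also preserves the class of coordinatewise nondecreasing functions with $F(x+c\mathbf 1)=F(x)+c$. Such functions are 1-Lipschitz in the maximum norm, and $U(s,\cdot)$ is one of them.

Let $f_\eta=\eta^{-1}\log\sum_ie^{\eta x_i}$. Jensen's inequality gives $S_hf\ge f$ and $S_hf_\eta\le f_\eta+\eta h/2$. Optimizing over $\eta$ yields

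$$
f\le U(s,\cdot)\le f+\sqrt{2s\log k},\tag{6}
$$

which proves the first claim. By (6) and the identity $U(s,x)=\sqrt s\,U(1,x/\sqrt s)$, the function $U$ is continuous, with $U(0,\cdot)=f$.

Using the same direction twice shows $S_{h+h'}F\le S_hS_{h'}F$. So refining a partition of $[0,s]$ can only increase $S_{h_1}\cdots S_{h_J}f$. Some sequence of refinements therefore increases to $U(s,\cdot)$ at all rational points, and hence everywhere by the Lipschitz bound. Monotone convergence gives

$$
U(s+h,x)\ge\mathbb E\,U(s,x+\sqrt h\,Ga)\quad\text{for all }a\in\{\pm1\}^k.\tag{7}
$$

Let $\Phi(s,x)=\mathbb E\,U(s+\tau,x+z)$. Here $(\tau,z)$ has a smooth density with small compact support near the origin, with $\tau>0$ and $\mathbb Ez=0$. Since $f$ is Lipschitz and $U-f$ is bounded on bounded time intervals, $\Phi$ has the required derivative bounds. Its gradient is a probability vector, and $\Phi(0,\cdot)\ge f$ by (6) and Jensen's inequality.

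Inequality (7) passes to $\Phi$, and differentiating it at $h=0$ gives (2). As the support shrinks, $\Phi(1,0)\to U(1,0)$. ∎

**Lemma 2.** *Let $(\mathcal F_t)$ be a filtration, and let $g_t\in\{\pm1\}^k$ be $\mathcal F_{t-1}$-measurable. Let $u_t$ be $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Put*

$$
\sigma^2=\sum_t\mathbb Eu_t^2,\qquad s_t=\sigma^{-2}\sum_{j>t}\mathbb Eu_j^2,\qquad y_t=\sum_{j\le t}u_jg_j.
$$

*If $|u_t|\le B\le\sigma$ for all $t$, then every potential satisfies*

$$
\mathbb Ef(y_T)\le\sigma\Phi(1,0)+C_\Phi B+\sum_t\mathbb E[u_t]\;\mathbb E\langle\nabla\Phi(s_{t-1},y_{t-1}/\sigma),g_t\rangle,
$$

*where $C_\Phi$ depends only on $\Phi$.*

In our applications, $\mathcal F_{t-1}$ contains the past and the stream's choice for round $t$.

*Proof.* Write $z=u_t/\sigma$ and $h=\mathbb Ez^2=s_{t-1}-s_t$. By Taylor expansion at $(s_{t-1},y_{t-1}/\sigma)$, the increment of $\Phi(s_t,y_t/\sigma)$ is at most

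$$
z\langle\nabla\Phi,g_t\rangle-h\,\partial_s\Phi+\tfrac12z^2g_t^\top\nabla^2\Phi\,g_t+C(h^2+h|z|+|z|^3).
$$

By (2), the two middle terms together have nonpositive conditional expectation. The last term has expectation at most $3ChB/\sigma$. The values of $h$ sum to one. Sum over $t$, use $\Phi(0,\cdot)\ge f$, and multiply by $\sigma$. ∎

### A.2 Lemmas for the Hard Stream

**Lemma 3.** *In one epoch, each of $H$ and $P+H$ increases by at most $\alpha n$. Suppose that at the end of an epoch a phase has used $t$ slots, of which $m$ were opened. Put $E=\alpha^5nt/K+\alpha^2K$.*

*(a) If $v(q)\ge\alpha-\beta q$ on $(0,1]$, then $P+H\ge\alpha t-\beta'm-E$. Here $\beta'=\beta$ if $L=1$, and $\beta'=\beta+\alpha$ otherwise.*

*(b) If $\alpha=2/\varepsilon-1$ and $\beta=1/\varepsilon^2$ for some $\varepsilon\in(0,1]$, then $H\ge\alpha t-\beta m-E$.*

*Proof.* The first claim follows from (4), $\theta_i\le1$ and $2b+1\le\alpha$. Define

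$$
\lambda(H)=\frac\alpha{2b(H)+1},\qquad\Lambda(H)=\int_0^H\lambda(u)\,du .
$$

The function $\lambda$ takes values in $[1,\alpha]$, is $(2\alpha/K)$-Lipschitz, and equals $1$ beyond $K(\alpha-1)/2$. In particular, $\Lambda(H)\le H+\alpha^2K$.

Consider one epoch, with $b$ and $\lambda$ evaluated at its start. Since $|\Delta H|\le\alpha^2n$, equation (4) gives

$$
\Delta\Lambda\ge\lambda\,\Delta H-\frac{\alpha^5n^2}K=\alpha n-|O|\,\lambda(b+1)^2-\frac{\alpha^5n^2}K.\tag{8}
$$

For (a), apply the hypothesis at $q=(2b+1)/(b+1)^2$. There $\sqrt{1-q}=b/(b+1)$, so $v(q)=2b+1$. Dividing the hypothesis by $q$ gives

$$
(\lambda-1)(b+1)^2\le\beta.
$$

Each opened slot adds $(b+1)^2$ to $P$ if $L=1$. In general it adds at least $b^2\ge(b+1)^2-\alpha$. With (8), this gives

$$
\Delta P+\Delta\Lambda\ge\alpha n-\beta'|O|-\alpha^5n^2/K.
$$

Sum over the $t/n$ epochs.

For (b), the quantity $\lambda(b+1)^2=\alpha(b+1)^2/(2b+1)$ is increasing in $b\ge0$. It equals $\beta$ at the largest possible value $b=1/\varepsilon-1$. Sum (8) over the epochs. ∎

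**Lemma 4.** *Consider a phase that is stopped by a rule depending on $(P,H)$ and surely lasts $O(M)$ slots. Let $D=\sum_i\theta_i\xi_i$, summed over all its slots, so that the phase adds $LDa$ to $X$. Then*

$$
\mathbb E|D-Y-Z|=O(M^{1/3}).
$$

*If the phase stops after the first epoch with $P+H\ge hM$, where $h>0$ is fixed, then also*

$$
\sup_{F\text{ 1-Lipschitz}}\big|\mathbb EF(D/\sqrt M)-\mathbb EF(\sqrt h\,G)\big|\to0.
$$

*Both statements hold conditionally on the initial view, uniformly in that view and in the learner.*

*Proof.* In one epoch, $D-Y-Z$ changes by

$$
\Big(Z_{\rm old}-Z'-b\sum_i\xi_i\Big)+(b+1)\Big(\sum_{i\notin O}\xi_i-G'\Big).
$$

Given the view at the start of the epoch, this has expected absolute value at most $2b+1\le\alpha$. There are $O(M/n)$ epochs, which proves the first claim.

For the second claim, we may therefore replace $D$ by $Y+Z$. Convolving $F$ with a narrow Gaussian changes it uniformly by at most $\delta$. It also bounds the derivatives of orders one to four in terms of $\delta$ alone. So it suffices to treat functions with such bounds.

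Put $\bar h=h+\alpha n/M$, so that $P\le\bar hM$ throughout the phase. For $0\le u\le\bar h$, let

$$
\psi(u,y)=\mathbb EF\big(y+\sqrt{\bar h-u}\,G\big).
$$

This function satisfies $\partial_u\psi+\tfrac12\partial_y^2\psi=0$.

Update $Y$ and $P$ one opened slot at a time. When the learner decides to open a slot, the step size $b+\theta\le\alpha$ is determined and the coin is still fair. By Taylor expansion, the conditional expected change of $\psi(P/M,Y/\sqrt M)$ is $O(M^{-3/2})$. Summing over $O(M)$ slots, at the end of the phase

$$
\mathbb E\psi(P/M,Y/\sqrt M)=\psi(0,0)+O(M^{-1/2}).
$$

Given the final view, $Z\sim\mathcal N(0,H)$, and $|\bar h-(P+H)/M|\le\alpha n/M$. Hence

$$
\mathbb E\big[F\big((Y+Z)/\sqrt M\big)\,\big|\,\text{view}\big]=\psi(\bar h-H/M,\,Y/\sqrt M)=\psi(P/M,\,Y/\sqrt M)+O(n/M).
$$

Finally, $\psi(0,0)=\mathbb EF(\sqrt h\,G)+O(n/M)$. ∎

## B Lower Bound for a Single Sampling Rate

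Suppose the learner queries each round independently with a fixed probability $q\in(0,1)$. Run the phases of Theorem 2 with $L=1$ and $1<s<\alpha<v(q)$, continuing past round $T$ if necessary. Each round adds $2b+1\ge1$ to $P+H$. So the phases surely last $O(T)$ rounds, and Lemma 4 applies.

Write $q_b=(2b+1)/(b+1)^2$. We have $v(q_b)=2b+1\le\alpha<v(q)$, and $v$ is continuous and strictly decreasing. Hence $q_b\ge q+2c$ for some fixed $c>0$.

By Hoeffding's inequality, outside an event of probability $O(Te^{-2c^2n})$, every epoch has $|O|\le(q+c)n$. Then (4) gives

$$
\Delta H=(b+1)^2(nq_b-|O|)\ge cn.
$$

Each phase therefore reaches $b=(\alpha-1)/2$ within $O(K)$ rounds. After that, $P+H$ grows by $\alpha$ per round. So all phases end within $sT/\alpha+O(K)\le T$ rounds.

The exceptional event changes the expected regret by $o(1)$. As in Theorem 2, we obtain a lower bound $(\gamma_k-o(1))\sqrt{sT}$. Letting $s\uparrow v(q)$ proves the remark. ∎
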